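# Thresholding with Monotone Costs of Non-zeros: The Exact Trade-off between Budget and Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a loss with restricted condition number $\kappa$ when the support of the solution is charged by a monotone set function. Sakaue (2019) proved that iterative hard thresholding (IHT) approaches the best solution of cost $c^*$ when its budget is $4\kappa^2c^*/(\theta\beta)$ plus a term that grows with the accuracy, where $\theta$ and $\beta$ measure how far the cost is from modular. For every monotone cost and every pair of budgets, we identify the largest condition number that first-order methods can handle. It is given by an inclusion between two support polytopes. Below it, a thresholding method converges linearly; above it, every algorithm needs exponentially many queries on replicas of the cost. We also give polynomial-time methods with budget $\kappa c^*/(\theta\beta)$ for general costs and $\sqrt{\kappa c^*W}$ for submodular costs, up to the cost of one element, where $W$ is the sum of the singleton costs. Both leading constants are optimal in the oracle model.

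## 1 INTRODUCTION

The price of a set of features is often not its size. Features may share a measurement, be cheaper when adjacent, or be expensive in combination. Sakaue (2019) modeled such situations by the problem

$$\underset{x\in\mathbb R^d}{\text{minimize}}\ \ l(x)\quad\text{subject to}\quad G(\operatorname{supp}(x))\le c, \tag{1}$$

where $G$ is a monotone set function and $l$ has restricted strong convexity (RSC) and restricted smoothness (RSM). The problem is hard, so an algorithm with budget $c$ is compared with the optimum $x^*$ for a smaller budget $c^*$. Theorem 2 of that paper shows that IHT with a greedy projection converges to a neighborhood of $x^*$ if

$$c\ \ge\ \frac{4\kappa^2c^*}{\theta\beta}+\frac{2c^*}{\theta\beta}\log\frac{\omega}{2\epsilon}+2\rho. \tag{2}$$

Here $\theta$ and $\beta$ are the restricted inverse curvature and superadditivity ratio of $G$, $\rho$ is its largest marginal cost, $\epsilon$ is the accuracy, and $\omega$ bounds the norms of the vectors being projected.

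Condition (2) describes the cost through two parameters, and these can be tiny or zero even for simple costs. We ask how large the budget has to be for a given $G$, and how much of the answer survives in polynomial time.

### 1.1 Our Contributions

- **An exact threshold for every cost (Theorem 1).** Let $P_c$ be the convex hull of the indicator vectors of sets of cost at most $c$. Let $\kappa_G$ be the largest factor by which all the odds $p_j/(1-p_j)$ of any $p\in P_{c^*}$ can be multiplied without leaving $P_c$. A thresholding method attains the value $l(x^*)$ at a dimension-free rate if $\kappa\le\kappa_G$, and no method does so if $\kappa>\kappa_G$. Only monotonicity of $G$ is assumed.
- **The optimal replacement for (2) (Theorem 2).** For any $K>\kappa$, budget $Kc^*/(\theta\beta)+\rho$ gives linear convergence. Each projection is one sorting, and all iterates are feasible. We bound the objective error as well as the estimation error.
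- **A square-root budget for submodular costs (Theorem 3).** Budget $\sqrt{Kc^*W}+\rho$ suffices in polynomial time, however small $\beta$ is.
- **Matching lower bounds (Theorem 4).** When $G$ is accessed through its values, neither polynomial-time budget can be reduced by a constant factor. The proof uses no complexity assumption.

| Cost | Method | Sufficient budget |
|---|---|---|
| $\theta,\beta>0$ | IHT (Sakaue, 2019) | Condition (2) |
| any monotone | Theorem 1 | any $c$ with $\kappa_G(c^*,c)\ge\kappa$ |
| $\theta,\beta>0$ | Theorem 2 | $\kappa c^*/(\theta\beta)+\rho$ |
| submodular | Theorems 2 and 3 | $\min\{\kappa c^*/\beta,\sqrt{\kappa c^*W}\}+\rho$ |

At our budgets in the table, the objective error after $T$ iterations is $O(1/T)$. It decays geometrically once $\kappa$ is replaced by any larger number.

### 1.2 Related work

**Greedy Algorithm** Elenberg et al. (2018) derived weak submodularity from RSC and RSM. Building on this, Sakaue (2019, Corollary 1.a) showed that cost-benefit greedy reaches objective error $\epsilon$ with budget $\frac{\tilde\kappa c^*}{\theta\beta}\log\frac{l(0)-l(x^*)}{\epsilon}+\rho$. The ratio $\tilde\kappa$ uses only coordinatewise smoothness and can be smaller than $\kappa$, but this budget diverges as $\epsilon\to0$. Submodular objectives were treated under submodular costs by Iyer and Bilmes (2013), and under supermodular costs by Srivastava and Teng (2026).

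**IHT-style Algorithm** For the cardinality cost, Jain et al. (2014) obtained a blow-up $c/c^*=O(\kappa^2)$. Axiotis and Sviridenko (2021, 2022) obtained $O(\kappa)$ by adaptive regularization. Liu and Barber (2020) showed that $2\kappa-1$ is the critical blow-up for iterating a single thresholding operator with step size $1/\nu$. Our Proposition 1 adapts their convergence argument, but lets the reported point differ from the next iterate. Thresholding has also been studied for weighted, graph and group sparsity (Jo, 2013; Hegde et al., 2015; Jain et al., 2016). We know of no earlier improvement of (2) for general monotone costs.

**Convex Relaxation** Replacing a support by a fractional vector underlies the relaxations of Obozinski and Bach (2012) and Pilanci et al. (2015). The latter also use randomized rounding. Our use of $P_{c^*}$ follows that idea. El Halabi and Jegelka (2020) gave guarantees for the penalized objective $l+\lambda G$, which imposes no hard budget.

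**Lower Bounds** Lin et al. (2026) ruled out a polynomial-time blow-up $O(\kappa^{1-\delta})$ for sparse least squares under a small-set expansion hypothesis. Our bounds are for oracle algorithms and non-quadratic losses, and they locate the exact threshold. They hide a direction in the loss, in the tradition of Nemirovski and Yudin (1983). Theorem 4 combines this with the hidden-set costs of Goemans et al. (2009) and Svitkina and Fleischer (2011), who found square-root barriers for purely combinatorial problems.

### 1.3 Organization

Section 2 fixes notation. Section 3 states the exact threshold, and Section 4 the polynomial-time results. Section 5 works out examples, and Section 6 concludes. The theorems are proved in the appendices.

## 2 BACKGROUND

**Sets and Set Functions** A *cost function* is a monotone $G:2^{[d]}\to\mathbb R$ with $G(\emptyset)=0$. We write $G(j\mid S)=G(S\cup\{j\})-G(S)$ and

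$$\rho=\max_{j,S}G(j\mid S),\qquad W=\sum_{j\in[d]}G(j),\qquad \mathcal F_c=\{S:G(S)\le c\}.$$

A vector is *$c$-feasible* if its support lies in $\mathcal F_c$.

**Superadditivity Ratio and Inverse Curvature** Following Bogunovic et al. (2018) and Sakaue (2019), $\beta_k$ is the largest number in $[0,1]$ with $\beta_k\sum_{j\in S}G(j)\le G(S)$ whenever $|S|\le k$. The restricted inverse curvature $\theta$ is the largest number in $[0,1]$ with $\theta\,G(j\mid S)\le G(j)$ for all $j$ and $S$. Submodular costs have $\theta=1$.

**Vectors** The norm $\|\cdot\|$ is Euclidean, $\circ$ is the entrywise product, and $1_S$ is the indicator vector of $S$. We put $z_S=z\circ1_S$ and $a(S)=\sum_{j\in S}a_j$. Scalar functions act on vectors entrywise.

**Support Polytopes** Let $P_c=\operatorname{conv}\{1_S:S\in\mathcal F_c\}$. Since $G$ is monotone, $P_c$ is down-closed: $0\le q'\le q\in P_c$ implies $q'\in P_c$. If $q\ge0$ is outside $P_c$, then

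$$\langle a,q\rangle>\max_{S\in\mathcal F_c}a(S)\quad\text{for some }a\ge0, \tag{3}$$

as one sees by taking the positive part of a separating vector.

**Restricted Strong Convexity and Restricted Smoothness** For $0<\mu\le\nu$, a continuously differentiable $l$ is *$(\mu,\nu)$-conditioned on $X\subseteq\mathbb R^d$* if

$$\frac\mu2\|y-x\|^2\le l(y)-l(x)-\langle\nabla l(x),y-x\rangle\le\frac\nu2\|y-x\|^2\qquad(x,y\in X).$$

The two inequalities are RSC and RSM, and $\kappa=\nu/\mu$.

**Other Setups** Fix $0<c^*\le c$. Let $x^*$ minimize $l$ over the $c^*$-feasible vectors, and set

$$S^*=\operatorname{supp}(x^*),\qquad k^*=|S^*|,\qquad\beta=\beta_{k^*},\qquad Z=\max_{S\in\mathcal F_c}\|\nabla l(x^*)_S\|.$$

A query to $l$ returns its value and gradient at a point. An algorithm *$\epsilon$-solves* an instance if it outputs a $c$-feasible $x$ with $l(x)\le l(x^*)+\epsilon\nu\|x^*\|^2$.

## 3 THE THRESHOLD OF A COST FUNCTION

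In IHT, the projected vector is both the candidate solution and the next point at which the gradient is evaluated. We separate these roles. A *projection rule* $\Pi$ maps $z$ to a pair $(y,x^+)$ in which $y$ is $c$-feasible.

**Algorithm 1** Thresholding with two outputs

1. Choose a $c$-feasible $x_0$, for example $0$.
2. For $t=0,\dots,T-1$, set $z_t=x_t-\nabla l(x_t)/\nu$ and $(y_t,x_{t+1})=\Pi(z_t)$.
3. Return the vector $\hat y$ of smallest loss among $y_0,\dots,y_{T-1}$.

For $K\ge1$, we call the rule *$K$-certified* if, for every $z$,

$$\|z-y\|^2+\Big(1-\frac1K\Big)\|x^+-x^*\|^2\le\|z-x^*\|^2. \tag{4}$$

Our rules satisfy (4) without knowing $x^*$.

**Proposition 1.** *Suppose that $\Pi$ is $K$-certified, and that $l$ is $(\mu,\nu)$-conditioned on a set containing $x^*$ and all $x_t,y_t$, with $\kappa\le K$. Put $\sigma=1/\kappa-1/K$ and $D=\|x_0-x^*\|$. Then*

$$l(\hat y)-l(x^*)\le\epsilon_T:=\frac{\nu\sigma D^2}{2(e^{\sigma T}-1)},\qquad\|\hat y-x^*\|\le\frac{2Z}{\mu}+\sqrt{\frac{2\epsilon_T}{\mu}}, \tag{5}$$

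*where $\epsilon_T=\nu D^2/(2T)$ if $\sigma=0$. If $\Pi$ is randomized and (4) holds in expectation, then (5) holds in expectation.*

In all cases $\epsilon_T\le\nu D^2/(2T)$. Thus, from $x_0=0$, the instance is $\epsilon$-solved in $\lceil1/(2\epsilon)\rceil$ iterations.

The values of $K$ that can be certified are governed by the map

$$\varphi_K(p)=\frac{Kp}{1+(K-1)p},\qquad p\in[0,1],$$

which multiplies the odds $p/(1-p)$ by $K$. It is concave in $p$, non-decreasing in both $p$ and $K$, and at most $Kp$.

**Definition.** The *threshold* of $G$ at budgets $c^*\le c$ is

$$\kappa_G=\kappa_G(c^*,c)=\sup\{K\ge1:\ \varphi_K(P_{c^*})\subseteq P_c\}\in[1,\infty].$$

Since $P_c$ is closed and down-closed, the inclusion holds for every finite $K\in[1,\kappa_G]$.

In a fixed dimension one can enumerate all supports, so a lower bound needs a growing family of costs. The *$n$-th replica* of $G$ is the cost on $n$ disjoint copies of $[d]$ given by

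$$G^{(n)}(S_1,\dots,S_n)=\max_iG(S_i).$$

It imposes the same constraint on every copy. Its support polytopes are products of those of $G$, so its threshold is again $\kappa_G$.

**Theorem 1.** *Let $G$ be any cost function, and let $k=\max\{|S|:S\in\mathcal F_c\}$.*

*(a) Let $1<K\le K'\le\kappa_G$ be finite, and put $s=k(K'-1)/(K'-K)$, with $s=\infty$ if $K=K'$. There is a deterministic rule with which Algorithm 1 satisfies (5) for every $l$ that is $(\mu,\nu)$-conditioned on $\{x:\|x\|_0\le s\}$ with $\kappa\le K$.*

*(b) Let $K>1$ and $2K-1\le\kappa_G$. There is a randomized rule, both of whose outputs are $c$-feasible, with which Algorithm 1 satisfies (5) in expectation for every $l$ that is $(\mu,\nu)$-conditioned on the $c$-feasible vectors with $\kappa\le K$.*

*(c) Let $\kappa>\kappa_G$. There are $\epsilon_0,b_0>0$ such that the following holds for all $n$ and $N$. For every randomized algorithm that knows $G^{(n)}$ and makes at most $N$ queries at arbitrary points, there is a loss, $(1/\kappa,1)$-conditioned on all of $\mathbb R^{nd}$, that it $\epsilon_0$-solves with probability at most $(N+2)e^{-b_0n}$.*

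Parts (a) and (c) give a dichotomy for losses conditioned on the whole space. If $\kappa\le\kappa_G$, every replica is $\epsilon$-solved with a number of queries independent of $n$. (When $\kappa=1$, one exact projection does this.) If $\kappa>\kappa_G$, some constant accuracy requires $e^{\Omega(n)}$ queries. For $\kappa<\kappa_G$, part (a) needs RSC and RSM only at a sparsity proportional to $k$. Part (b) shows that assuming them only on feasible vectors loses less than a factor of two.

The rules in Theorem 1 optimize over $P_{c^*}$ and $P_c$, which is not possible in polynomial time for every $G$. The next section accounts for this computation.

## 4 THRESHOLDING IN POLYNOMIAL TIME

Our first efficient rule takes weights $w\ge0$ as a parameter. It reports a hard-thresholded vector and continues from a soft-thresholded one.

**Algorithm 2** Greedy projection rule

1. Sort the indices by non-increasing $z_j^2/w_j$, placing those with $w_j=0$ first.
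2. Let $S$ be the longest prefix with $G(S)\le c$.
3. If $S=[d]$, set $\lambda=0$. Otherwise set $\lambda=z_i^2/w_i$, where $i$ is the first index outside $S$.
4. Return $y=z_S$ and $x^+$, where $x_j^+=\operatorname{sign}(z_j)\max\{|z_j|-\sqrt{\lambda w_j},0\}$.

The rule takes $O(d\log d)$ time and, by binary search, $O(\log d)$ evaluations of $G$. It does not use $c^*$, $\theta$, $\beta$ or $\mu$.

**Theorem 2.** *Let $K\ge1$, and suppose that*

$$G(S\cup\{j\})\le c\quad\text{for all $j$ and all $S$ with }w(S)\le Kw(S^*). \tag{6}$$

*Then Algorithm 2 is well defined and $K$-certified, and both of its outputs are $c$-feasible. Hence Proposition 1 gives (5) whenever $\kappa\le K$. If $\theta,\beta>0$ and $w_j=G(j)$, then (6) holds as soon as*

$$c\ge\frac{Kc^*}{\theta\beta}+\rho.$$

Taking $K=2\kappa$ and using $\nu\sigma\le\mu$ gives a direct comparison with (2).

**Corollary 2.a.** *Let $w_j=G(j)$, let $l$ be conditioned as in Proposition 1, and let $c\ge2\kappa c^*/(\theta\beta)+\rho$. After $T\ge2\kappa\log(1+D^2/\epsilon^2)$ iterations,*

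$$l(\hat y)\le l(x^*)+\mu\epsilon^2/2\qquad\text{and}\qquad\|\hat y-x^*\|\le\epsilon+2Z/\mu.$$

Under (2), Theorem 2 of Sakaue (2019) gives estimation error $3\epsilon+(2+1/\kappa)Z/\mu$ after $2\kappa\log(D/\epsilon)$ iterations. It assumes twice differentiability, and RSC and RSM at sparsity $2k+k^*$, where $k$ is the largest support size generated. The same RSC and RSM assumption on our run implies the hypothesis of Proposition 1. The corollary therefore removes a factor $2\kappa$ and the accuracy term from the budget, with the same order of iterations and no second derivatives.

For submodular costs, $\beta$ can be as small as $1/k^*$. A different rule does not depend on it.

**Theorem 3.** *Let $G$ be submodular, $K\ge1$, and*

$$c\ge\sqrt{Kc^*W}+\rho.$$

*There is a deterministic $K$-certified rule whose outputs are both $c$-feasible, and which uses $\operatorname{poly}(d)$ operations and evaluations of $G$. Hence Proposition 1 gives (5) whenever $\kappa\le K$.*

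Under the assumption $\rho\le c^*$ made by Sakaue (2019), budget $(\sqrt{Kd}+1)c^*$ is thus enough for every submodular cost.

One might hope that the difficulties caused by the loss and by the cost would add rather than multiply. The next theorem rules this out.

**Theorem 4.** *Fix $\kappa\ge1$, $\theta,\beta\in(0,1]$ and $\delta\in(0,1)$. Consider losses that are $(1/\kappa,1)$-conditioned on the whole space, together with one of the following classes of costs.*

*(i) Costs with restricted inverse curvature at least $\theta$, $\beta_{k^*}\ge\beta$ and $\rho\le1/\theta$. Put $\Lambda=\kappa/(\theta\beta)$.*

*(ii) Submodular costs with $\beta_{k^*}\ge\beta$, $\rho\le1$ and $W\le Mc^*$, for a fixed $M\ge9\kappa/\delta^2$. Put $\Lambda=\min\{\kappa/\beta,\sqrt{\kappa M}\}$.*

*There are $\epsilon_0,b_0>0$ such that the following holds for all sufficiently large $c^*$ and all $c$ with $c^*\le c\le(1-\delta)\Lambda c^*$. For every randomized algorithm making at most $N$ queries to $l$ and $G$ in total, the class contains an instance with $d=O(c^*)$ that it $\epsilon_0$-solves with probability at most $(N+3)e^{-b_0c^*}$.*

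In both classes, Theorems 2 and 3 give linear convergence at budget $(1+\delta)\Lambda c^*+\rho$. So $\Lambda$ is the critical blow-up, up to the factors $1\pm\delta$.

## 5 APPLICATIONS

**Subadditive Costs** If $G(S\cup S')\le G(S)+G(S')$ for all $S,S'$, then

$$\kappa_G(c^*,c)\ge\lfloor c/c^*\rfloor.$$

To see this, let $K=\lfloor c/c^*\rfloor$ and $p\in P_{c^*}$. Draw $K$ independent sets from $\mathcal F_{c^*}$, each with marginals $p$. Their union lies in $\mathcal F_c$ and has marginals $1-(1-p)^K$. These dominate $\varphi_K(p)$, because $(1-r)^{K-1}(1+(K-1)r)\le1$ on $[0,1]$.

Budget $\lceil\kappa\rceil c^*$ therefore suffices when $G$ is known and only queries to $l$ are counted. In particular, the factor $1/\beta$ in Theorem 4(ii) is entirely the price of learning $G$ from its values.

**Functions of the Cardinality** Let $G(S)=h(|S|)$, and let the budgets $c^*$ and $c$ allow $\bar k$ and $k$ elements, where $1\le\bar k\le k<d$. By concavity, the maximum of $\sum_j\varphi_K(p_j)$ over $P_{c^*}$ is $d\,\varphi_K(\bar k/d)$. Hence

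$$\kappa_G=\frac{k\,(d-\bar k)}{\bar k\,(d-k)}.$$

For $G(S)=|S|^r$ and large $d$, the critical budget is about $\kappa^rc^*$, so any positive power of $\kappa$ can occur. The formula covers $G(S)=\binom{|S|}2$, for which $\theta=0$. Applied to $G(S)=\lceil|S|/\bar k\rceil$ with $c^*=1$ and $d\to\infty$, it shows that the bound for subadditive costs is tight.

**Non-subadditive Costs** Sakaue (2019) models burdensome medical tests by $G(S)=|S|+C(S)$, where $0\le C(S)\le\bar C$. The bound on $\beta$ given there multiplies the budget by $1+\bar C$. With unit weights, (6) holds for $c\ge Kc^*+\bar C+1$, so the surcharge enters only additively.

**Concave Functions of Non-negative Weights** Let $G(S)=(\sum_{j\in S}v_j^r)^{1/r}$ with $v\ge0$ and $r\ge1$. With $w_j=v_j^r$, condition (6) holds for $c\ge(K(c^*)^r+\rho^r)^{1/r}$. If $\rho\le c^*$, the blow-up is at most $(K+1)^{1/r}$. Condition (2) with the bound $\beta\ge(k^*)^{1/r-1}$ has leading blow-up $4\kappa^2(k^*)^{1-1/r}$.

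**Spectral Functions of Submatrices** Let $A_S$ consist of the columns of a matrix $A$ indexed by $S$. The cost $\sqrt{\operatorname{tr}(A_S^\top A_S)}$ is the case $r=2$ above. The cost $\log\det(\xi I+A_S^\top A_S)$ is monotone and submodular for $\xi\ge1$, so Theorem 3 applies with $W=\sum_j\log(\xi+\|A_j\|^2)$. This includes $\xi=1$ with singular $A^\top A$, where the eigenvalue bound on $\beta$ in Sakaue (2019) is unavailable.

## 6 CONCLUSION

The condition number that a budget can absorb is determined by the inclusion $\varphi_\kappa(P_{c^*})\subseteq P_c$. With value access to the cost, the critical budget is $\kappa c^*/(\theta\beta)$ in general. For submodular costs it is $\min\{\kappa c^*/\beta,\sqrt{\kappa c^*W}\}$ when $W/(\kappa c^*)$ is large. Our lower bounds concern the objective error and do not settle the budget needed for the estimation bound alone. The factor of two between parts (a) and (b) of Theorem 1 also remains open.

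## Appendix A: PROOF OF PROPOSITION 1

Throughout Appendices A–C, $\gamma=1-1/K$.

Put $D_t=\|x_t-x^*\|$ and $E_t=l(x_t)-\|\nabla l(x_t)\|^2/(2\nu)$. Completing the square in RSM and RSC gives

$$l(y_t)\le E_t+\frac\nu2\|y_t-z_t\|^2,\qquad l(x^*)\ge E_t+\frac\nu2\|x^*-z_t\|^2-\frac{\nu-\mu}2D_t^2.$$

Subtract and apply (4). Since $1-1/\kappa=\gamma-\sigma\le\gamma e^{-\sigma}$, we obtain

$$l(y_t)-l(x^*)\le\frac{\nu\gamma}2\big(e^{-\sigma}D_t^2-D_{t+1}^2\big).$$

After multiplication by $e^{\sigma(t+1)}$, the right-hand sides telescope. As $l(\hat y)\le l(y_t)$,

$$\big(l(\hat y)-l(x^*)\big)\sum_{t=1}^Te^{\sigma t}\le\frac\nu2D^2.$$

The sum is at least $\int_0^Te^{\sigma t}\,dt$, which proves the first bound in (5).

The vector $x^*$ minimizes $l$ among vectors supported in $S^*$, so $\nabla l(x^*)$ vanishes on $S^*$. With $r=\|\hat y-x^*\|$, feasibility of $\hat y$ then gives $\langle\nabla l(x^*),\hat y-x^*\rangle\ge-Zr$. By RSC, $\mu r^2/2\le\epsilon_T+Zr$. Solving for $r$ gives the second bound.

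For a randomized rule, take expectations in each step and use $(\mathbb Er)^2\le\mathbb Er^2$. ∎

## Appendix B: PROOF OF THEOREM 1(a) AND (b)

Fix $z$ and put $a_j=z_j^2$. Define

$$H(x)=\sum_{j\notin S^*}\gamma x_j^2+\sum_{j\in S^*}\big(a_j+(K-1)(z_j-x_j)^2\big).$$

**Lemma 1.** *For every $x$,*

$$\|z\|^2-H(x)+\gamma\|x-x^*\|^2\le\|z-x^*\|^2. \tag{7}$$

*In particular, $(z_S,x)$ satisfies (4) whenever $a(S)\ge H(x)$.*

*Proof.* For real $u,v$, expansion gives

$$u^2+(K-1)v^2-\gamma(u+v)^2=\frac{(u-(K-1)v)^2}{K}\ge0. \tag{8}$$

A coordinate $j\notin S^*$ contributes $a_j$ to both sides of (7). For $j\in S^*$, apply (8) with $u=x_j^*-z_j$ and $v=z_j-x_j$. The last claim follows from $\|z-z_S\|^2=\|z\|^2-a(S)$. ∎

For $f\in[0,1]$, define the affine function

$$L_f(r)=\gamma f^2+\frac{(K-(K-1)f)^2}{K}\,r.$$

Identity (8) with $u=1$ and $v=f-1$ gives $L_f(1)=1+(K-1)(1-f)^2$. Consequently,

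$$H(f\circ z)=\sum_ja_jL_{f_j}\big((1_{S^*})_j\big)\qquad\text{for }f\in[0,1]^d. \tag{9}$$

**Lemma 2.** *If $r\in[0,1]$ and $f=\varphi_K(r)$, then $L_f$ is the tangent to $\varphi_K$ at $r$. Every affine function $A$ with $A\ge\varphi_K$ on $[0,1]$ satisfies $A\ge L_f$ on $[0,1]$ for some $f\in[0,1]$. If $A(0)=0$, one can take $f=0$.*

*Proof.* Put $t=1+(K-1)r$. Then $K-(K-1)f=K/t$, so the slope of $L_f$ is $K/t^2=\varphi_K'(r)$. Also,

$$L_f(r)=\frac{K(K-1)r^2+Kr}{t^2}=\varphi_K(r).$$

For the remaining claims, let $r$ minimize $A-\varphi_K$ on $[0,1]$, choosing $r=0$ if $A(0)=0$, and put $f=\varphi_K(r)$. Then $A-L_f$ is the linearization of $A-\varphi_K$ at $r$. By first-order optimality, it is at least $A(r)-\varphi_K(r)\ge0$ on $[0,1]$. ∎

**Proof of (a).** Put $\tau=\frac{K'-K}{K(K'-1)}\in[0,1)$. Define $\psi(r)=Kr$ for $r\le\tau$ and $\psi(r)=K'r/(1+(K'-1)r)$ for $r\ge\tau$. This function is concave on $\mathbb R$. On $[0,1]$ it equals $\min\{Kr,\varphi_{K'}(r)\}$, so $\varphi_K\le\psi\le\varphi_{K'}$ there.

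Let $p$ maximize $\sum_ja_j\psi(p_j)$ over $P_{c^*}$. By the optimality condition for concave maximization, there are supergradients $\xi_j$ of $\psi$ at $p_j$ such that

$$\sum_ja_j\xi_j(p'_j-p_j)\le0\qquad\text{for all }p'\in P_{c^*}. \tag{10}$$

The affine function $A_j(r)=\psi(p_j)+\xi_j(r-p_j)$ dominates $\psi$, and hence $\varphi_K$, on $[0,1]$. Choose $f_j$ with $L_{f_j}\le A_j$ by Lemma 2. If $p_j<\tau$, then $A_j(r)=Kr$, and we choose $f_j=0$.

The rule returns $x^+=f\circ z$ and $y=z_S$, where $S$ maximizes $a(S)$ over $\mathcal F_c$. Using (9), then (10) with $p'=1_{S^*}$, and finally $\varphi_{K'}(p)\in P_c$, we get

$$H(x^+)\le\sum_ja_jA_j\big((1_{S^*})_j\big)\le\sum_ja_j\psi(p_j)\le\langle a,\varphi_{K'}(p)\rangle\le a(S).$$

By Lemma 1, the rule is $K$-certified.

It remains to bound the supports when $K<K'$. If $x_j^+\ne0$, then $p_j\ge\tau$, so

$$\varphi_{K'}(p_j)\ge\varphi_{K'}(\tau)=\frac{K'-K}{K'-1}.$$

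Since $\varphi_{K'}(p)\in P_c$, its entries sum to at most $k$. Thus $\|x^+\|_0\le s$. The vectors $x_0$, $y_t$ and $x^*$ have at most $k\le s$ non-zeros, so Proposition 1 applies. ∎

**Proof of (b).** Let $p$ maximize $\langle a,\varphi_K(p)\rangle$ over $P_{c^*}$. Put $f=\varphi_K(p)$ and $\bar x=f\circ z$. Each $L_{f_j}$ is the tangent at $p_j$, so (9) and first-order optimality give $H(\bar x)\le\langle a,f\rangle$.

Since $q=\varphi_{2K-1}(p)$ lies in $P_c$, there is a random $S\in\mathcal F_c$ with marginals $q$. The rule returns $y=x^+$, with entries $\bar x_j/q_j$ on $S$ and $0$ elsewhere. As $q_j=0$ implies $\bar x_j=0$, we have $\mathbb Ey=\bar x$.

For $p_j>0$, the identity $1+\gamma=(2K-1)/K$ gives

$$(1+\gamma)\Big(\frac1{q_j}-1\Big)=\frac1K\Big(\frac1{p_j}-1\Big)=\frac1{f_j}-1.$$

Therefore $(1+\gamma)\,\mathbb E\|y-\bar x\|^2=\sum_ja_jf_j(1-f_j)$, and

$$\begin{aligned}\mathbb E\big[\|z-y\|^2+\gamma\|y-x^*\|^2\big]&=\sum_ja_j(1-f_j)^2+\sum_ja_jf_j(1-f_j)+\gamma\|\bar x-x^*\|^2\\&=\|z\|^2-\langle a,f\rangle+\gamma\|\bar x-x^*\|^2.\end{aligned}$$

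By (7), this is at most $\|z-x^*\|^2$. Hence (4) holds in expectation, and Proposition 1 applies. ∎

## Appendix C: PROOFS OF THEOREMS 2 AND 3

We keep the notation $a_j=z_j^2$.

**Lemma 3.** *Let $0\le b\le a$ and $x_j^+=\operatorname{sign}(z_j)(|z_j|-\sqrt{b_j})$. Then $(z_S,x^+)$ satisfies (4) if*

$$a(S)\ge\sum_j(a_j-b_j)+Kb(S^*). \tag{11}$$

*Proof.* We have $\gamma(x_j^+)^2\le(\sqrt{a_j}-\sqrt{b_j})^2\le a_j-b_j$. We also have $a_j+(K-1)(z_j-x_j^+)^2=a_j-b_j+Kb_j$. So $H(x^+)$ is at most the right side of (11), and Lemma 1 applies. ∎

**Proof of Theorem 2.** If $S=[d]$, use Lemma 3 with $b=0$. Otherwise $G(S\cup\{i\})>c$, so (6) gives $w(S)>Kw(S^*)\ge0$. Zero weights come first in the order, so $w_i>0$ and $\lambda$ is well defined.

Put $b_j=\min\{a_j,\lambda w_j\}$. By the ordering, $b_j=\lambda w_j$ on $S$ and $b_j=a_j$ outside $S$. Thus $x^+$ is the vector of Lemma 3 and is supported in $S$. Moreover,

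$$a(S)-\sum_j(a_j-b_j)=\lambda w(S)\ge K\lambda w(S^*)\ge Kb(S^*),$$

which is (11).

Now let $w_j=G(j)$. Adding elements one at a time gives $G(S)\le w(S)/\theta$ for every $S$. The definition of $\beta$ gives $w(S^*)\le c^*/\beta$. So $w(S)\le Kw(S^*)$ implies $G(S\cup\{j\})\le Kc^*/(\theta\beta)+\rho$. ∎

**Proof of Theorem 3.** If $G([d])\le c$, return $y=x^+=z$ and use Lemma 3 with $b=0$. Otherwise put $C=Kc^*$ and $w_j=G(j)$. From $W\ge G([d])>c\ge\sqrt{CW}$, we get $C<W$ and $C\le c$.

*Step 1: two nested sets.* We use a parametric minimization, as Nagano et al. (2011) do for size constraints. Let $\lambda\ge0$ minimize the convex, piecewise linear function

$$\Phi(\lambda)=\lambda C+\max_U\{a(U)-\lambda G(U)\}.$$

A minimizer exists because $\Phi(\lambda)\ge\lambda C$. By submodularity, the maximizing sets at $\lambda$ are closed under union and intersection. Let $A\subseteq B$ be the smallest and the largest of them.

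The right derivative of $\Phi$ at $\lambda$ is $C-G(A)$, and it is non-negative. If $\lambda>0$, the left derivative is $C-G(B)$, and it is non-positive. If $\lambda=0$, then $B=[d]$. In both cases $G(A)\le C\le G(B)$.

Choose $\alpha\in[0,1]$ with $(1-\alpha)G(A)+\alpha G(B)=C$, and put $E=B\setminus A$. Averaging the expressions for $\Phi(\lambda)$ at $A$ and at $B$ gives

$$\Phi(\lambda)=a(A)+\alpha\,a(E). \tag{12}$$

*Step 2: the next iterate.* Let $b$ be an entrywise maximal vector with $0\le b\le a$ and $b(U)\le\lambda G(U)$ for all $U$. The polymatroid theorem of Edmonds (1970) states that every such vector satisfies

$$b([d])=\min_U\{\lambda G(U)+a([d]\setminus U)\}.$$

The minimum is attained at $U=A$. Since $b(A)\le\lambda G(A)$ and $b\le a$, it follows that $b=a$ outside $A$. Hence the vector $x^+$ of Lemma 3 is supported in $A$ and is $c$-feasible.

We also have $\sum_j(a_j-b_j)=\Phi(\lambda)-\lambda C$ and $Kb(S^*)\le K\lambda c^*=\lambda C$. So (11) holds for any $S$ with $a(S)\ge\Phi(\lambda)$, and it remains to find such an $S$ in $\mathcal F_c$.

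*Step 3: the reported set.* If $G(B)\le c$, take $S=B$, which suffices by (12). Otherwise put $g=G(A)$. By the Cauchy–Schwarz inequality,

$$g+\sqrt{(C-g)(W-g)}\le\sqrt{CW}<G(B). \tag{13}$$

Since $\alpha=(C-g)/(G(B)-g)$, this gives $\alpha(W-g)\le\sqrt{(C-g)(W-g)}$.

Sort $E$ as in Algorithm 2. Let $U$ be the shortest prefix with $a(U)\ge\alpha\,a(E)$, and take $S=A\cup U$. Then $a(S)\ge\Phi(\lambda)$ by (12). If $U$ is empty, $S=A$ is feasible.

Otherwise let $U'$ be $U$ without its last element, so that $a(U')<\alpha\,a(E)$. The ordering gives $a(E)w(U')\le a(U')w(E)$, and so $w(U')\le\alpha\,w(E)$. Submodularity gives $w(A)\ge g$, and so $w(E)\le W-g$. By submodularity and (13),

$$G(S)\le g+\alpha(W-g)+\rho\le\sqrt{CW}+\rho\le c.$$

*Running time.* A submodular function can be minimized in strongly polynomial time (Schrijver, 2000). The smallest maximizers in the definition of $\Phi$ are nested as $\lambda$ varies (Topkis, 1978), so $\Phi$ has at most $d+1$ linear pieces. The line-intersection method of Eisner and Severance (1976) finds these with $O(d)$ minimizations. Another $O(d)$ minimizations give $A$ and $B$.

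To obtain $b$, start from $0$ and raise each coordinate $j$ in turn by $\min\{a_j,\min_{U\ni j}(\lambda G(U)-b(U))\}$. This takes $d$ further minimizations. ∎

## Appendix D: PROOFS OF THEOREM 1(c) AND THEOREM 4

Both proofs hide a random support in the loss.

**Lemma 4.** *Fix $\kappa\ge1$, $\eta>0$, a non-zero $a\in\mathbb R^m_{\ge0}$, and a random subset of $[m]$ with marginals $p$. Let $R\subseteq[n]\times[m]$ consist of $n$ independent copies of this subset, and put $z_{(i,j)}=\sqrt{a_j}$. There are a fixed loss $l_0$ and losses $l_R$, all $(1/\kappa,1)$-conditioned on $\mathbb R^{nm}$, and a constant $b_1>0$ independent of $n$, with the following properties.*

1. *For all $x$, $\ 2l_0(x)\ge\|z\|^2-\|z_{\operatorname{supp}(x)}\|^2$.*
2. *For each fixed $x$, the values and gradients of $l_R$ and $l_0$ at $x$ agree with probability at least $1-e^{-b_1n}$.*
3. *With probability at least $1-e^{-b_1n}$, some $u$ supported in $R$ satisfies $2l_R(u)\le\|z\|^2-n\langle a,\varphi_\kappa(p)\rangle+\eta n/2$.*
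4. *If $l_R(x)\le l_R(0)$, then $\|x\|\le2\kappa\|z\|$.*

*Proof.* Repeat $p$ on each copy, and let $j$ range over all $nm$ coordinates. Put $\gamma=1-1/\kappa$, $f=\varphi_\kappa(p)$, and

$$v_j=\frac{\kappa z_j}{1+(\kappa-1)p_j},\qquad u=v_R,\qquad\bar u=\mathbb Eu=f\circ z,\qquad \zeta=u-\bar u.$$

Define two closed convex sets, both of which contain $\bar u$:

$$Q=\prod_j[0,z_j],\qquad Q_R=\{x\in Q:\langle \zeta,x-\bar u\rangle\le\eta n/8\}.$$

The losses are

$$l_0(x)=\tfrac12\|x-z\|^2-\tfrac\gamma2\operatorname{dist}(x,Q)^2,\qquad l_R(x)=\tfrac12\|x-z\|^2-\tfrac\gamma2\operatorname{dist}(x,Q_R)^2.$$

Half the squared distance to a non-empty closed convex set is convex. Its gradient is $x-\pi(x)$, where $\pi$ is the projection onto the set, and this gradient is 1-Lipschitz. Hence both losses are $(1-\gamma,1)$-conditioned.

*Property 1.* The function $2l_0$ is the sum of the terms $(x_j-z_j)^2-\gamma\operatorname{dist}(x_j,[0,z_j])^2$. Each term is non-negative and equals $z_j^2$ at $x_j=0$.

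*Property 2.* If $\pi_Q(x)\in Q_R$, the two projections of $x$ coincide, and so do the values and gradients. The variable $\langle \zeta,\pi_Q(x)-\bar u\rangle$ is a sum of $n$ independent centered terms, one for each copy. Each is at most $\kappa\,a([m])$ in absolute value. By Hoeffding's inequality, the sum exceeds $\eta n/8$ with probability $e^{-\Omega(n)}$, uniformly in $x$.

*Property 3.* For $x\in Q_R$,

$$\|u-x\|^2=\|\zeta-(x-\bar u)\|^2\ge\|\zeta\|^2-\eta n/4.$$

Hence $2l_R(u)\le Y+\eta n/4$, where $Y=\|u-z\|^2-\gamma\|\zeta\|^2$. Since $v_j^2p_j(1-p_j)=\kappa z_j^2f_j(1-f_j)$,

$$\mathbb EY=\|\bar u-z\|^2+\frac{\mathbb E\|\zeta\|^2}\kappa=\sum_jz_j^2\big((1-f_j)^2+f_j(1-f_j)\big)=\|z\|^2-\sum_jz_j^2f_j.$$

The last sum is the quantity $n\langle a,\varphi_\kappa(p)\rangle$ in the statement. The variable $Y$ is a sum of $n$ independent, identically distributed bounded terms. By Hoeffding's inequality, it exceeds its mean by more than $\eta n/4$ with probability $e^{-\Omega(n)}$.

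*Property 4.* The $j$-th entry of $\nabla l_R(0)=-z+\gamma\pi_{Q_R}(0)$ lies in $[-z_j,0]$. Strong convexity therefore gives $l_R(x)-l_R(0)\ge\|x\|^2/(2\kappa)-\|z\|\|x\|$. ∎

**Proof of Theorem 1(c).** Since $\kappa>\kappa_G$, some $p\in P_{c^*}$ has $\varphi_\kappa(p)\notin P_c$. By (3), there is $a\ge0$ with

$$\eta:=\langle a,\varphi_\kappa(p)\rangle-\max_{S\in\mathcal F_c}a(S)>0.$$

Apply Lemma 4 with $m=d$ and a random member of $\mathcal F_{c^*}$ with marginals $p$. Then $G^{(n)}(R)\le c^*$ always holds.

Fix the algorithm's random bits and run it on $l_0$. Its queries and its output $\hat x$ do not depend on $R$. Except with probability $(N+2)e^{-b_1n}$, the event of Property 2 holds at all these points and the event of Property 3 holds. In that case the run on $l_R$ is identical, and $l_R(\hat x)=l_0(\hat x)$.

If $\hat x$ is $c$-feasible, Property 1 gives

$$2l_R(\hat x)\ge\|z\|^2-n\langle a,\varphi_\kappa(p)\rangle+\eta n. \tag{14}$$

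Together with Property 3, this yields $l_R(\hat x)-l_R(x^*)\ge\eta n/4$. Property 4 gives $\|x^*\|^2\le4\kappa^2n\,a([m])$. So the instance is not $\epsilon_0$-solved for

$$\epsilon_0=\frac{\eta}{17\kappa^2a([m])}.$$

Averaging over the random bits and then fixing a worst $R$ proves the claim with $b_0=b_1$. ∎

**Proof of Theorem 4.** We hide the same set $R$ in both the loss and the cost.

*Parameters.* In case (i), put $m=\lceil\max\{\Lambda,2\kappa/\delta\}\rceil$. In case (ii), put $\theta=1$ and $m=\lfloor\sqrt{\kappa M}\rfloor$, and note that $\sqrt{\kappa M}\ge3\kappa/\delta$. In both cases,

$$m\ge2\kappa/\delta,\qquad m\ge(1-\delta/2)\Lambda,\qquad\theta\Lambda\le\kappa/\beta.$$

Let $\chi(0)=0$ and $\chi(t)=1+(t-1)/\theta$ for $t\ge1$. For large $c^*$, define

$$n=\lfloor\theta\Lambda c^*/\kappa\rfloor,\qquad d=nm,\qquad h=1+\theta(c^*-1),\qquad J=\lceil(1-\delta)\theta\Lambda c^*\rceil+1.$$

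Then $n=\Theta(c^*)$, $n\le c^*/\beta$ and $\theta c^*\le h\le c^*$. Also $\chi(h)=c^*\le c<\chi(J)$, so $h<J$.

Apply Lemma 4 with the all-ones vector $a$, with $\eta=\delta\kappa/4$, and with a uniformly random singleton of $[m]$. Thus $R$ contains one element from each of $n$ blocks. Define

$$G_0(S)=\chi\big(\min\{|S|,J\}\big),\qquad G_R(S)=\chi\big(\min\{|S|,\ h+|S\setminus R|,\ J\}\big).$$

*The instance $(l_R,G_R)$ is in the class.* The cost $G_R$ is monotone, its singletons cost 1, and its marginal costs are at most $1/\theta$. So its restricted inverse curvature is at least $\theta$, and $\rho\le1/\theta$. We also have $G_R(R)\le c^*$.

A set of cost at most $c^*$ has at most $h$ elements or is contained in $R$. Hence $k^*\le c^*/\beta$. For $|S|\le c^*/\beta$, we have $G_R(S)\ge\min\{|S|,c^*\}\ge\beta|S|$. Therefore $\beta_{k^*}\ge\beta$.

In case (ii), $G_R(S)=\min\{J,\ |S\setminus R|+\min\{|S\cap R|,h\}\}$. This is a truncation of a monotone submodular function, so it is submodular. Moreover, $W=nm\le\Lambda c^*\sqrt{\kappa M}/\kappa\le Mc^*$.

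*A cost query rarely reveals $R$.* Fix $S$, and fix a subset $S'\subseteq S$ of size $\min\{|S|,J\}$. If $G_R(S)\ne G_0(S)$, then $h+|S\setminus R|<|S'|$. This implies $|S'\cap R|>h\ge\theta c^*$.

The variable $|S'\cap R|$ is a sum of $n$ independent indicators, with mean at most $J/m\le(1-\delta/2)\theta c^*+2$. By Hoeffding's inequality, $\Pr[G_R(S)\ne G_0(S)]\le e^{-\Omega(c^*)}$, uniformly in $S$.

*Conclusion.* Fix the algorithm's random bits and run it on $(l_0,G_0)$, obtaining $\hat x$. For a suitable $b_0>0$, the following all hold except with probability $(N+3)e^{-b_0c^*}$:

- every query has the same answer for $(l_R,G_R)$;
- $l_R$ and $l_0$ agree at $\hat x$, and $G_R$ and $G_0$ agree at its support;
- the event of Property 3 occurs.

Suppose that these hold and that $\hat x$ is $c$-feasible. Since $c<\chi(J)$, we have $\|\hat x\|_0<J\le(1-\delta)\kappa(n+1)+2$. On the other hand,

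$$\langle a,\varphi_\kappa(p)\rangle-\eta=\frac{\kappa}{1+(\kappa-1)/m}-\frac{\delta\kappa}4\ge\Big(1-\frac{3\delta}4\Big)\kappa.$$

For large $c^*$, it follows that $\|\hat x\|_0\le n\langle a,\varphi_\kappa(p)\rangle-\eta n$. Property 1 now gives (14). As in the previous proof, the instance is not $\epsilon_0$-solved for $\epsilon_0=\eta/(17\kappa^2m)$. Averaging over the random bits and fixing a worst $R$ completes the proof. ∎
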